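# The Cost of Stable Prices in Combinatorial Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Vaughan showed that a market maker with worst-case loss $B$ and $\phi$-stable prices yields a learning algorithm with regret at most $\sqrt{2B\phi T}$. We ask whether the converse holds: if an outcome space can be learned with regret $R\sqrt T$, is there an arbitrage-free market on it with $B\phi=O(R^2)$? We show that the answer is no for bets on the finishing positions of $n$ competitors. The best possible value of $B\phi$, over all cost functions, convex or not, is $\Theta(n^2\log^2 n)$, while $R^2=\Theta(n^2\log n)$. The extra logarithm disappears if arbitrage is permitted. We then show that the converse does hold for every matroid. Finally, we show that the worst case over markets with $d$ securities is $\Theta(d^{5/2})$, although $R^2\le d^2$, and that bets of the form "A or B" attain this up to logarithmic factors.

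## 1 Introduction

Suppose you run a betting market on a race with $n$ horses. For each horse and each position, you offer a security that pays one dollar if that horse finishes in that position. A trader bets on the favorite to win, and you raise the price. To prevent arbitrage, you must now lower the prices of other horses winning. Those horses have to finish somewhere, so more prices rise, and then more fall. With a larger subsidy you could damp these ripples. How large does it need to be?

Chen and Vaughan [7] introduced a way to measure the ripples. They call a market *$\phi$-stable* if the absolute derivatives of all prices with respect to all quantities sum to at most $\phi$. They proved that such a market with worst-case loss $B$ gives a learning algorithm with regret at most $\sqrt{2B\phi T}$. For the Logarithmic Market Scoring Rule (LMSR), this recovers the optimal order of regret for learning from experts. They closed by suggesting that learning algorithms could supply markets for permutations and Boolean outcome spaces, following the use of PermELearn [11] by Chen et al. [5]. We ask whether markets on such spaces can be as stable as the optimal regret suggests.

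Related trade-offs are known for other measures of stability. Chen and Pennock [6] and Abernethy, Chen, and Vaughan [1] relate loss to liquidity and depth. Samakhoana and Grimmer [14] give nearly sharp bounds for smoothing the maximum function, which corresponds to one security per outcome. Srebro, Sridharan, and Tewari [16] show in broad generality that learnability implies the existence of a nearly optimal strongly convex regularizer. These results concern curvature along a single trade, in which ripples of opposite signs can cancel. No such cancellation occurs in $\phi$.

In Section 5, we prove that the optimal value of $B\phi$ for the horse race is $\Theta(n^2\log^2 n)$. The main contribution is the lower bound. To our knowledge, the best previous bound was the $\Omega(n^2\log n)$ implied by regret lower bounds. The upper bound applies a recent theorem on electrical flows due to Gurel-Gurevich, Nachmias, and Sachdeva [10].

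In Section 6, we show that there is no gap between markets and learning for matroids, that the upper bound for rankings extends to matroid intersections, and that the gap for Boolean markets can be polynomial.

Sections 2 and 3 review markets and learning, and Section 4 develops the tools for the lower bounds.

## 2 Combinatorial Prediction Markets

### 2.1 Cost Functions

We work in the setting of [1]. There are $d$ securities and finitely many outcomes, each specifying a payoff vector in $[0,1]^d$. Let $K$ be the convex hull of these vectors. If traders hold quantities $q\in\mathbb R^d$, the most they can be owed is
$$h_K(q)=\max_{x\in K}q\cdot x .$$

A market maker with a differentiable cost function $C$ charges $C(q+r)-C(q)$ for a bundle $r$ and quotes prices $p(q)=\nabla C(q)$. We call $C$ *valid for $K$* if $p(q)\in K$ for all $q$. This is the no-arbitrage condition, and for the simplex it is the notion of validity in [7]. As in [7], we do not require convexity. The worst-case loss is
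$$B=\sup_q\,\bigl(h_K(q)-C(q)+C(0)\bigr).$$

For the horse race, $K$ is the polytope $\mathcal P_n$ of $n\times n$ doubly stochastic matrices.

### 2.2 Stability

For a vector or matrix, $\|\cdot\|_1$ denotes the sum of the absolute values of the entries. Logarithms are natural unless a base is given.

**Definition 1.** A cost function $C$ is *$\phi$-stable* if its prices are locally Lipschitz and, for almost every $q$,
$$\|\nabla^2C(q)\|_1=\sum_{i,j}\left|\frac{\partial p_i(q)}{\partial q_j}\right|\le\phi .$$

This is the definition of [7], with Lipschitz continuity in place of piecewise differentiability. Convolution with a smooth, compactly supported density preserves validity and $\phi$-stability. Passing to the limit from the smooth case gives
$$\|p(q)-p(q')\|_1\le\phi\,\|q-q'\|_\infty. \tag{1}$$

Replacing $C(q)$ by $bC(q/b)$ multiplies $B$ by $b$ and divides $\phi$ by $b$. The entire trade-off is therefore described by one number,
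$$M(K)=\inf B\phi ,$$
where the infimum is over valid $\phi$-stable cost functions with $\phi>0$ and finite loss $B$.

We will need to take limits of markets. The proof of the following lemma is in Appendix A.

**Lemma 1.** *Suppose a sequence of $\phi$-stable cost functions with uniformly bounded prices converges pointwise to a finite function $C$. Then $C$ is $\phi$-stable, and the prices converge to $\nabla C$.*

## 3 Learning over Combinatorial Sets

In the corresponding learning problem, an algorithm chooses $x_t\in K$ at time $t$, observes $\ell_t\in[0,1]^d$, and loses $x_t\cdot\ell_t$. With $L_t=\ell_1+\dots+\ell_t$, its regret is $\sum_{t\le T}x_t\cdot\ell_t-\min_{x\in K}x\cdot L_T$. Let $R(K)$ be the limit superior of the minimax regret divided by $\sqrt T$.

Let $w(K)=\mathbb E\,h_K(\xi)$ be the *Gaussian width* of $K$. Here and below, $\xi$ is a vector of independent standard normals. Then
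$$w(K)/2\le R(K)\le\sqrt{2M(K)}. \tag{2}$$
The left inequality follows from the central limit theorem when the losses are fair coin flips. The right inequality is the argument of [7, Theorem 2]. If $x_t=p(-\epsilon L_{t-1})$, the definition of $B$ and (1) give
$$-\epsilon\min_{x\in K}x\cdot L_T-B\le C(-\epsilon L_T)-C(0)\le-\epsilon\sum_t x_t\cdot\ell_t+\frac{\phi\epsilon^2T}{2},$$
and it remains to optimize $\epsilon$.

Our question is whether $M(K)=O(R(K)^2)$. For rankings, $R(\mathcal P_n)=\Theta(n\sqrt{\log n})$. The upper bound is achieved by PermELearn [11]. The lower bound follows from (2), since assigning horses to positions greedily shows that $w(\mathcal P_n)=\Omega(n\sqrt{\log n})$.

## 4 Trading Against a Stable Market Maker

Our lower bounds use two kinds of trades. The first drives prices to a face of $K$. The second is a random purchase, which is cheap if prices on that face can only move in large groups.

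### 4.1 Moving to a Face

A trader can bet arbitrarily heavily against a set of outcomes without harming her position in the remaining ones.

**Lemma 2.** *Let $D$ be $\phi$-stable and valid for $K$, with $D\ge h_K-B$. For every nonempty face $F$ of $K$, there is a $\phi$-stable $D_F$, valid for $F$, with*
$$h_F-B\le D_F\le D .$$
*In particular, $M(F)\le M(K)$.*

*Proof.* Choose $u$ and $\beta$ so that $u\cdot x\ge\beta$ on $K$, with equality exactly on $F$. Let $D^s(q)=D(q-su)+s\beta$. Its derivative in $s$ is $\beta-u\cdot\nabla D(q-su)\le0$. Also,
$$D^s(q)\ge h_F(q-su)+s\beta-B=h_F(q)-B.$$
Thus $D^s$ decreases to a finite function $D_F$ as $s\to\infty$. By Lemma 1, $D_F$ is $\phi$-stable with prices in $K$. Differentiating the identity $D_F(q-su)+s\beta=D_F(q)$ in $s$ gives $u\cdot\nabla D_F=\beta$, so the prices lie in $F$.

For the last claim, normalize $D(0)=0$ and let $B$ be the loss of $D$. Then $D_F(0)\le0$, so $D_F$ has loss at most $B$. ∎

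### 4.2 Random Trades

Suppose that moving the price of one bundle forces $g$ times as much movement in total. Then at most a $1/g$ fraction of $\phi$ is available for making bundles more expensive as they are bought. We make this precise by Gaussian interpolation. Entrywise Hessian bounds play a similar role in Chatterjee's comparison inequality [4].

**Lemma 3.** *Let $D$ be $\phi$-stable and valid for $F$, and let $t_1,\dots,t_m\in[-1,1]^d$ have disjoint supports. Let $V\subseteq\mathbb R^m$ be a subspace containing $(t_e\cdot(x-x'))_{e}$ for all $x,x'\in F$. Suppose that $g>0$ and $J\subseteq\{1,\dots,m\}$ satisfy $\|y\|_1\ge g|y_e|$ for all $y\in V$ and $e\in J$. Then for all $q$ and $\sigma\ge0$,*
$$\mathbb E\,D\Bigl(q+\sigma\sum_{e\in J}\xi_et_e\Bigr)\le D(q)+\frac{\phi\sigma^2}{2g}.$$

*Proof.* By convolution and uniform approximation, we may assume $D$ is smooth. Let $c(z)=D(q+\sum_ez_et_e)$ and $G=\nabla^2c$. The assumptions on the bundles give $\|G\|_1\le\|\nabla^2D\|_1\le\phi$.

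Any two values of $\nabla c$ differ by an element of $V$, so every column $G_e$ of $G$ lies in $V$. Hence
$$\sum_{e\in J}G_{ee}\le\frac1g\sum_{e\in J}\|G_e\|_1\le\frac\phi g .$$
Let $\xi_J$ be $\xi$ with the coordinates outside $J$ set to zero. Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb E\,c(\sqrt s\,\xi_J)=\frac12\,\mathbb E\sum_{e\in J}G_{ee}(\sqrt s\,\xi_J)\le\frac{\phi}{2g}.$$
Integrate over $0\le s\le\sigma^2$. ∎

**Corollary 1.** *Suppose $\|y\|_1\ge g|y_i|$ for all $i\in J$ and all $y$ in the span of $K-K$. Let $w_J=\mathbb E\max_{x\in K}\sum_{i\in J}\xi_ix_i$. Then $M(K)\ge gw_J^2/2$.*

*Proof.* Lemma 3, with the coordinate vectors as bundles, gives $B\ge\sigma w_J-\phi\sigma^2/(2g)$. Take $\sigma=gw_J/\phi$. ∎

To estimate what a random purchase can pay, we use the following consequence of classical convex geometry. The proof is in Appendix B.

**Lemma 4.** *Every subspace $V\subseteq\mathbb R^m$ satisfies $w(V\cap[-1,1]^m)\ge(\dim V)/3$.*

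## 5 Markets for Rankings

We can now state the main result.

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $n$,*
$$c\,n^2\log^2n\ \le\ M(\mathcal P_n)\ \le\ n^2\log n\,\bigl(1+2\log(2n)\bigr).$$

### 5.1 The Entropic Market

The upper bound uses the fact that electrical flows are short on average. For an edge $e$ with endpoints $x$ and $y$, write $\chi_e=\mathbf 1_x-\mathbf 1_y$.

**Lemma 5 (Gurel-Gurevich, Nachmias, and Sachdeva [10]).** *Consider a connected multigraph on $m$ vertices with conductances $c_e>0$. Let $\mathcal L=\sum_ec_e\chi_e\chi_e^\top$, with pseudoinverse $\mathcal L^+$. For every set $E'$ of edges,*
$$\sum_{e,f\in E'}c_ec_f\,|\chi_e^\top\mathcal L^+\chi_f|\le2\log m\sum_{e\in E'}c_e .$$

This improves the $O(\log^2m)$ bound of Schild, Rao, and Srivastava [15]. For completeness, Appendix C gives the heat kernel argument of [10] in the form we need.

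*Proof of the upper bound in Theorem 1.* Take the market corresponding to PermELearn (see [1]),
$$C(q)=\max_{P\in\mathcal P_n}\Bigl(q\cdot P-\sum_{i,j}P_{ij}\log P_{ij}\Bigr).$$
We have $C\ge h_{\mathcal P_n}$ and $C(0)=n\log n$, so $B\le n\log n$.

Regard the securities as the edges of a complete bipartite graph on $2n$ vertices. The prices are the maximizer, which has the form $P_e=\exp(q_e-\chi_e\cdot\theta)$ for Lagrange multipliers $\theta$. Let $\mathcal L$ be the Laplacian with conductances $P_e$. It is invertible modulo constants, so $P$ is smooth in $q$ by the implicit function theorem. Differentiating the row and column constraints gives $\mathcal L\,d\theta=\sum_fP_f\chi_f\,dq_f$. Hence
$$\frac{\partial P_e}{\partial q_f}=P_e\mathbf 1[e=f]-P_eP_f\,\chi_e^\top\mathcal L^+\chi_f .$$
Since $\sum_eP_e=n$, Lemma 5 gives $\phi\le n+2n\log(2n)$. ∎

### 5.2 Encoding Circulations as Rankings

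The two logarithms in the lower bound have different sources. One is the girth of a graph, which will serve as $g$ in Lemma 3. The other is the length of a binary search, as in lower bounds for learning thresholds [12]. A bipartite graph of logarithmic girth has only $e^{O(n)}$ perfect matchings, which is too few for a long search. We therefore let each edge carry a large integer flow, and represent that flow by shifting a block of horses.

Set
$$k=\lfloor\log_2\sqrt{n/12}\rfloor,\qquad g=\lfloor\log_3\sqrt{n/12}\rfloor,\qquad\rho=2^{k+1}.$$
By a theorem of Erdős and Sachs [9], for $g\ge3$ there is a 4-regular graph with girth at least $g$ and at most $3^g$ vertices. Let $\Gamma$, with edge set $E$, consist of as many disjoint copies of this graph as possible subject to $3\rho|E|\le n$. At least one copy fits, so
$$3\rho|E|\ge n/2. \tag{3}$$
Orient each copy along an Euler tour. Let $V\subseteq\mathbb R^E$ be the space of *circulations*, the vectors whose inflow and outflow agree at every vertex. We use three facts.

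- $V$ contains the all-ones vector and has dimension at least $|E|/2$.
- Every $y\in V$ satisfies $\|y\|_1\ge g|y_e|$ for all $e$. Indeed, $y$ is a nonnegative combination of cycles that agree with it in sign, and each has length at least $g$.
- The polytope $V\cap[-1,1]^E$ has integer vertices, by total unimodularity.

Label $3\rho|E|$ of the horses, and equally many positions, by pairs $(e,i)$ with $e\in E$ and $1\le i\le3\rho$. Give each spare horse its own spare position.

A *window* $(a,r)$ consists of an integer circulation $a$ and an integer $r\ge1$ with $r\le a_e\le\rho-r$ for all $e$. It allows the following horse–position pairs:

1. *Internal pairs:* horse $(e,i)$ in position $(e,j)$, if $|j-i-a_e|\le r$.
2. *Junction pairs:* horse $(e,i)$ in position $(e',j)$, if $e'$ begins where $e$ ends, $i>2\rho$, and $j\le\rho$.
3. Each spare horse in its own position.

Let $F(a,r)$ be the face of $\mathcal P_n$ consisting of the matrices supported on allowed pairs.

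Every integer circulation $f\in[0,\rho]^E$ gives a ranking as follows. Put horse $(e,i)$ in position $(e,i+f_e)$ whenever $i+f_e\le3\rho$. This leaves the last $f_e$ horses and the first $f_e$ positions of each edge unassigned. At each vertex, the unassigned horses on incoming edges are as numerous as the unassigned positions on outgoing edges. Match them in any fixed way, and call the resulting permutation matrix $P_f$. It belongs to $F(a,r)$ whenever $\|f-a\|_\infty\le r$.

The next lemma is the key step. As the window narrows, bundles of the same size become more sensitive to the flow, and their prices still form a circulation.

**Lemma 6.** *For each window $(a,r)$, there are bundles $t_e\in[-1,1]^{n\times n}$, $e\in E$, with disjoint supports, such that $(t_e\cdot P)_e\in V$ for every $P\in F(a,r)$. Moreover,*
$$t_e\cdot P_f=\frac\rho r\,(f_e-a_e)\qquad\text{whenever }\|f-a\|_\infty\le r.$$

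*Proof.* For $P\in F(a,r)$, let $f_e(P)$ be $3\rho$ minus the mass on the internal pairs of $e$. This equals the mass that the horses of $e$ place on junction pairs. It also equals the mass that the positions of $e$ receive from junction pairs. Counting the junction mass at each vertex in these two ways shows that $f(P)\in V$. Clearly $f(P_f)=f$.

Fix $e$ and an integer $c$ with $\rho<c\le2\rho$. The horses $(e,1),\dots,(e,c)$ have total mass $c$, all on internal pairs. The positions $(e,1),\dots,(e,c)$ receive mass $f_e(P)$ from junction pairs. They receive the remaining $c-f_e(P)$ from those horses, because internal pairs have $j\ge i$. Thus the internal pairs of $e$ with $i\le c<j$ have mass exactly $f_e(P)$.

For integers $i,j$, define
$$\omega(i,j)=\#\{c:\ \rho<c\le2\rho,\ \ i\le c<j\}.$$
On the internal pair with horse $(e,i)$ and position $(e,j)$, let $t_e$ equal
$$\frac{\omega(i,j)-\omega(i,i+a_e)}{r},$$
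and let it be zero elsewhere. Since $\omega$ is 1-Lipschitz in $j$, these entries lie in $[-1,1]$.

Weighted by $P$, the terms $\omega(i,j)$ sum to $\rho f_e(P)$, as each of the $\rho$ values of $c$ contributes $f_e(P)$. The terms $\omega(i,i+a_e)$ vanish for $i>2\rho$, and each horse with $i\le2\rho$ has internal mass one. Their weighted sum is therefore $\sum_{i=1}^{2\rho}\omega(i,i+a_e)=\rho a_e$. Hence $t_e\cdot P=(\rho/r)(f_e(P)-a_e)$, which proves both claims. ∎

### 5.3 A Bound on Loss

The trader proceeds in $k$ rounds. In each she makes a random purchase, then halves the window in a direction that favors what she has just bought.

*Proof of the lower bound in Theorem 1.* Let $C$ be valid and $\phi$-stable with loss $B$, and normalize $C(0)=0$.

Let $\tau(\xi)\in\{-1,0,1\}^E$ be the almost surely unique maximizer of $\xi\cdot y$ over $V\cap[-1,1]^E$. Symmetry and Lemma 4 give
$$\mathbb E\,\tau(\xi)=0,\qquad\mathbb E\,[\xi\cdot\tau(\xi)]\ge|E|/6. \tag{4}$$

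Take independent copies $\xi^0,\dots,\xi^{k-1}$ of $\xi$, and define
$$r_s=2^{k-s},\qquad a^0=2^k\mathbf 1,\qquad a^{s+1}=a^s+\frac{r_s}2\,\tau(\xi^s).$$
For each $e$, the intervals $[a^s_e-r_s,\ a^s_e+r_s]$ are nested, starting from $[0,\rho]$. So each $(a^s,r_s)$, $0\le s\le k$, is a window, and the nonempty faces $F_s=F(a^s,r_s)$ are nested. Let $t^s_e$ be their bundles from Lemma 6. For a parameter $\sigma>0$, set
$$q_0=0,\qquad q_{s+1}=q_s+\sigma\sum_e\xi^s_e\,t^s_e .$$

We first bound the cost. Repeated use of Lemma 2 gives $\phi$-stable functions $C\ge D_0\ge\dots\ge D_k$, with $D_s$ valid for $F_s$ and $D_s\ge h_{F_s}-B$. Each $D_s$ is determined by $a^0,\dots,a^s$, so it is one of finitely many Lipschitz functions and all expectations below exist. The vector $\xi^s$ is independent of $D_s$, $q_s$, and the bundles $t^s_e$. Applying Lemma 3 conditionally, with $J=E$, gives
$$\mathbb E\,D_{s+1}(q_{s+1})\le\mathbb E\,D_s(q_{s+1})\le\mathbb E\,D_s(q_s)+\frac{\phi\sigma^2}{2g}.$$
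Since $D_0(0)\le0$,
$$\mathbb E\,D_k(q_k)\le\frac{k\phi\sigma^2}{2g}. \tag{5}$$

We next bound the payoff. Put $f=a^k$. Then $\|f-a^s\|_\infty\le r_s$ for every $s$, so by Lemma 6,
$$q_k\cdot P_f=\sigma\sum_{s<k}\frac\rho{r_s}\,\xi^s\cdot(a^k-a^s)=\frac{\sigma\rho}2\sum_{s\le l<k}\frac{r_l}{r_s}\;\xi^s\cdot\tau(\xi^l).$$
The terms with $l>s$ have mean zero by independence. By (3) and (4),
$$\mathbb E\,[q_k\cdot P_f]\ge\frac{k\sigma\rho|E|}{12}\ge\frac{k\sigma n}{72}. \tag{6}$$

Finally, $P_f\in F_k$, so $B\ge q_k\cdot P_f-D_k(q_k)$. Take expectations, apply (5) and (6), and choose $\sigma=gn/(72\phi)$. This yields
$$B\phi\ge\frac{kgn^2}{10368}=\Omega(n^2\log^2n).\qquad∎$$

### 5.4 Relation to the LMSR

There are two obvious ways to run the race with the LMSR. The first is a separate LMSR, with parameter $b$, for each horse. Its loss is at most $bn\log n$, and it is $(2n/b)$-stable by [7, Lemma 3]. Thus $B\phi\le2n^2\log n$. However, the prices for a given position need not sum to one. Theorem 1 shows that any market without such arbitrage needs a subsidy larger by a factor of order $\log n$ to be equally stable.

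The second is a single LMSR over all $n!$ rankings. It is valid and has loss $b\log n!$. Its Hessian is $1/b$ times the covariance matrix of the payoffs. Selling off all pairs except $(i,i)$ and $(i,i+1\bmod n)$ leaves two equally likely rankings in the limit, with $4n^2$ covariances of magnitude $1/4$. Hence $B\phi\ge n^2\log n!$, which is far from optimal.

## 6 Other Outcome Spaces

### 6.1 Matroids and Their Intersections

Suppose the outcomes are the bases of a matroid on $d$ elements, with one security per element. Examples include the set of $r$ winners of a contest and a spanning tree of a network. Here the converse holds. Adding a second matroid constraint costs at most a logarithmic factor.

**Theorem 2.** *Let $K_1,K_2\subseteq[0,1]^d$ be matroid base polytopes.*

1. *We have $w(K_1)^2\le M(K_1)\le2w(K_1)^2$. In particular, $M(K_1)\le8R(K_1)^2$.*
2. *If $K=K_1\cap K_2$ is nonempty, then $M(K)\le2\bigl(1+2\log(d+1)\bigr)\,w(K_1)^2$.*

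By Edmonds' theorem [8], $K$ is the convex hull of the common bases. Rankings are the case of two partition matroids, with $w(K_1)^2=\Theta(n^2\log n)$. Theorem 1 therefore shows that the logarithm in part 2 is necessary.

*Proof.* Vectors in the span of $K_1-K_1$ sum to zero, so Corollary 1 applies with $g=2$. This gives the lower bound.

For the upper bound, we follow the analysis of Gaussian smoothing on the simplex by Abernethy et al. [2]. Let $C_1(q)=\mathbb E\,h_{K_1}(q+\xi)$. Then $h_{K_1}\le C_1\le h_{K_1}+w(K_1)$, so the loss is at most $w(K_1)$. The prices are $\mathbb E\,x(q+\xi)$, where $x(z)$ is the maximum-weight base for weights $z$.

For distinct weights, an element is in $x(z)$ exactly when it is not spanned by heavier elements. So raising one quantity never raises another price. The prices also have constant sum. It follows that $H_1=\nabla^2C_1$ is a graph Laplacian $\sum_{e\in E_1}c_e\chi_e\chi_e^\top$. By Gaussian integration by parts,
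$$\|H_1\|_1=4\sum_{e\in E_1}c_e=2\operatorname{tr}H_1=2\,\mathbb E\,[\xi\cdot x(q+\xi)]\le2w(K_1).$$
Together with (2), this proves part 1.

For part 2, let $C_2^\epsilon(y)=\mathbb E\,h_{K_2}(y+\epsilon\xi)$, whose Hessian $H_2$ is also a Laplacian. Define
$$C^\epsilon(q)=\min_y\Bigl(C_1(q-y)+C_2^\epsilon(y)+\frac\epsilon2\|y\|_2^2\Bigr).$$
Its prices lie in $K_1$. Differentiating the first-order condition gives
$$\nabla^2C^\epsilon=H_1-H_1(H_1+H_2+\epsilon I)^{-1}H_1,$$
with the Hessians evaluated at the minimizer.

Join the graphs of $H_1$ and $H_2$, and connect all $d$ vertices to a new vertex by edges of conductance $\epsilon$. Deleting the new row and column from the resulting Laplacian $\mathcal L$ leaves $H_1+H_2+\epsilon I$. The subtracted term is therefore
$$\sum_{e,f\in E_1}c_ec_f\,(\chi_e^\top\mathcal L^+\chi_f)\,\chi_e\chi_f^\top .$$
Since $\|\chi_e\chi_f^\top\|_1=4$, Lemma 5 shows that $C^\epsilon$ is $\phi$-stable for $\phi=2(1+2\log(d+1))\,w(K_1)$.

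As $\epsilon\to0$, $C^\epsilon$ converges pointwise to the convex function $C(q)=\inf_y(C_1(q-y)+h_{K_2}(y))$, which is $\phi$-stable by Lemma 1. Linear programming duality gives $h_K(q)=\min_y(h_{K_1}(q-y)+h_{K_2}(y))$. Thus $h_K\le C\le h_K+w(K_1)$, and the loss is at most $w(K_1)$. By convexity, for every $z$,
$$\nabla C(q)\cdot z\le\lim_{s\to\infty}\frac{C(q+sz)-C(q)}s=h_K(z),$$
so $C$ is valid for $K$. ∎

### 6.2 General Payoffs and Boolean Markets

For every $K\subseteq[0,1]^d$, online gradient descent [18] gives $R(K)^2\le d^2$. Stable markets can be much more expensive, even for simple bets. In a *disjunction market*, the outcomes are all truth assignments to a set of base events. There is a security for each base event, and a security "A or B" for each pair of base events on a given list.

**Theorem 3.** *The largest value of $M(K)$ over markets with $d$ securities is $\Theta(d^{5/2})$. For infinitely many $d$, there is a disjunction market with $d$ securities and $M(K)=\Omega(d^{5/2}/\log^{11/2}d)$.*

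*Proof.* For the upper bound, take $C(q)=\max_{x\in K}(q\cdot x-\|x\|_2^2/2)$, whose loss is at most $d/2$. The price vector is the Euclidean projection of $q$ onto $K$. Its Jacobian has Frobenius norm at most $\sqrt d$, so $\phi\le d^{3/2}$.

For the lower bound, let $m$ be a power of two. Let $W$ be the $m\times m$ Walsh–Hadamard matrix, which has entries $\pm1$ and satisfies $W^2=mI$. Put
$$V=\{(x,\,Wx/\sqrt m):x\in\mathbb R^m\},\qquad K=\tfrac12\mathbf 1+\tfrac12\bigl(V\cap[-1,1]^{2m}\bigr),$$
with the vertices of $K$ as outcomes. Each coordinate of $y\in V$ is a combination of the coordinates in the other half, with coefficients $\pm1/\sqrt m$. Corollary 1 with $g=\sqrt m$ and Lemma 4 give $M(K)\ge m^{5/2}/72$. Adding constant securities handles other values of $d$.

For disjunction markets, we place a similar relation on a face. Given $z\in\{0,1\}^m$, let $Y=W(2z-\mathbf 1)$. Let $A$ be the least power of two exceeding $\sqrt{2m\log(4m)}$, and call $z$ *good* if $\|Y\|_\infty<A$. By Hoeffding's inequality, at least half of all inputs are good. The complement of a good input is good.

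The fast Walsh–Hadamard transform gives a circuit of $O(m\log^2m)$ NAND gates that computes a flag indicating whether $z$ is good. For good $z$, the circuit also outputs the binary digits of each $Y_i+A$, on distinct wires. Introduce a base event for each wire, and list every pair of wires that share a gate. Then $m\le d=O(m\log^2m)$.

For a gate with inputs $x,y$ and output $1-v$, Rosenberg's penalty [13]
$$xy-2xv-2yv+3v$$
is nonnegative on $\{0,1\}^3$ and vanishes exactly when $v=xy$. It is affine in the payoffs, because $xy=x+y-(x\vee y)$, and likewise for the other pairs of wires. Summing these penalties and adding one minus the flag exposes a face $F$. The vertices of $F$ are the correct executions of the circuit on good inputs.

On $F$ we have $2z-\mathbf 1=WY/m$. So each $z_i$ is an affine function of the digit wires, with coefficients of magnitude at most $A/(2m)$. Corollary 1 therefore applies to $F$, with $J$ the set of inputs and $g=2m/A$.

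It remains to bound $w_J=\frac12\,\mathbb E\max_{z\text{ good}}\xi\cdot(2z-\mathbf 1)$. The maximum is always nonnegative. It equals $\|\xi\|_1$ when the signs of $\xi$ encode a good input, an event of probability at least $1/2$ that is independent of $\|\xi\|_1$. Hence $w_J\ge m/6$. By Lemma 2,
$$M(K)\ge M(F)\ge\frac{m^3}{36A}=\Omega\!\left(\frac{m^{5/2}}{\sqrt{\log m}}\right)=\Omega\!\left(\frac{d^{5/2}}{\log^{11/2}d}\right).\qquad∎$$

## 7 Discussion

We have shown that stable prices can require more of a market than low regret requires of a learner. The gap does not mean that markets learn badly. The entropic market for rankings has both the optimal order of regret and the optimal order of $B\phi$. But no bound of the form $\sqrt{2B\phi T}$, for any valid cost function, can certify that regret.

We have not tried to optimize the constants in Theorem 1. It would also be useful to know how much arbitrage a market must tolerate to avoid the extra logarithm. Section 5.4 shows that dropping the constraints on positions is enough, whereas our lower bound uses those constraints exactly. Markets that enforce them only approximately lie between these two cases.

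## References

[1] J. Abernethy, Y. Chen, and J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation*, 2013.

[2] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[3] S. Artstein-Avidan, A. Giannopoulos, and V. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.

[4] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.

[5] Y. Chen, L. Fortnow, N. Lambert, D. M. Pennock, and J. Wortman. Complexity of combinatorial market makers. *EC*, 2008.

[6] Y. Chen and D. M. Pennock. A utility framework for bounded-loss market makers. *UAI*, 2007.

[7] Y. Chen and J. W. Vaughan. A new understanding of prediction markets via no-regret learning. *EC*, 2010. arXiv:1003.0034.

[8] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

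[9] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

[10] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[11] D. P. Helmbold and M. K. Warmuth. Learning permutations with exponential weights. *JMLR*, 2009.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[13] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 1975.

[14] T. Samakhoana and B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.

[15] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. *SODA*, 2018.

[16] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

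[17] J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics*, 1979.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of Lemma 1

Call the functions $C_j$. Their gradients are uniformly bounded and, by (1), uniformly Lipschitz. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence whose gradients converge locally uniformly. Any such limit is the gradient of $C$. Hence $\nabla C_j\to\nabla C$ locally uniformly, and $\nabla C$ is Lipschitz.

For a smooth, compactly supported density $\eta$, it follows that $\nabla^2(C_j*\eta)\to\nabla^2(C*\eta)$ pointwise. Thus $\|\nabla^2(C*\eta)\|_1\le\phi$ everywhere. Shrinking $\eta$ to a point gives the same bound at every Lebesgue point of $\nabla^2C$. ∎

## B Proof of Lemma 4

Let $k=\dim V\ge1$. Vaaler's theorem [17] states that $V\cap[-1,1]^m$ has $k$-dimensional volume at least $2^k$. Urysohn's inequality (see [3]) states that the Euclidean ball has the least Gaussian width among convex bodies of a given volume.

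The unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so a ball of volume $2^k$ has radius at least $\sqrt{2k/(\pi e)}$. The unit ball has width $\mathbb E\|\xi\|_2\ge\mathbb E\|\xi\|_1/\sqrt k=\sqrt{2k/\pi}$. The product of these two bounds is $2k/(\pi\sqrt e)>k/3$. ∎

## C Proof of Lemma 5

Fix $\kappa>\sum_{e\in E'}c_e$. Choose a strictly positive probability vector $\mu$ on the vertices such that the edges of $E'$ at each vertex $x$ have total conductance at most $2\kappa\mu_x$.

Let $U=\operatorname{diag}(\mu)$ and $S_t=e^{-tU^{-1}\mathcal L}U^{-1}$. This matrix is symmetric, has positive entries for $t>0$, and satisfies $S_tUS_t=S_{2t}$. Its column $u^v_t$ is a probability density with respect to $\mu$, and it solves $U\dot u=-\mathcal Lu$ with $u^v_0=\mathbf 1_v/\mu_v$.

Since $\chi_f$ sums to zero, $\theta=\int_0^\infty S_t\chi_f\,dt$ converges and solves $\mathcal L\theta=\chi_f$. Therefore
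$$\chi_e^\top\mathcal L^+\chi_f=2\int_0^\infty\sum_v\mu_v\,(\chi_e\cdot u^v_t)(\chi_f\cdot u^v_t)\,dt .$$
The sum in the lemma is thus at most
$$2\sum_v\mu_v\int_0^\infty\Bigl(\sum_{e\in E'}c_e\,|\chi_e\cdot u^v_t|\Bigr)^2dt. \tag{7}$$

For positive $\alpha,\beta$, the logarithmic mean is at most the arithmetic mean, so $(\alpha-\beta)^2\le\frac{\alpha+\beta}2(\alpha-\beta)(\log\alpha-\log\beta)$. With $u=u^v_t$, Cauchy–Schwarz then bounds the integrand by
$$\Bigl(\sum_{e=xy\in E'}c_e\frac{u_x+u_y}2\Bigr)\Bigl(\sum_ec_e\,(\chi_e\cdot u)(\chi_e\cdot\log u)\Bigr)\le-\kappa\,\frac d{dt}\sum_x\mu_xu_x\log u_x .$$
The last sum starts at $\log(1/\mu_v)$ and is always nonnegative. So (7) is at most $2\kappa\sum_v\mu_v\log(1/\mu_v)\le2\kappa\log m$. Letting $\kappa$ decrease to $\sum_{e\in E'}c_e$ completes the proof. ∎
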